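# Distance from Noise as an Entropy: Convergence of Best Estimates and the Bernoulli Property

Claude

*Autonomous unpublished manuscript*

***Abstract*—The transport $\phi$-entropy of a stationary real signal $X$ is the least mean of $\phi(X_0-W_0)$ over stationary couplings with an atomless i.i.d. noise $W$. Here $\phi$ is strictly convex and differentiable, and $\phi$ and $W$ satisfy growth and integrability conditions. For a signal of finite $\phi$-entropy, we prove that weak convergence and convergence of $\phi$-entropy force convergence in Ornstein's distance if and only if the signal is Bernoulli. For noise unbounded above, and under a constraint qualification, finitely many compactly supported Lipschitz moments yield a unique best estimate, which is a filter of the noise. Along a determining sequence of moments, with tolerances tending to zero, these estimates converge in Ornstein's distance exactly for Bernoulli signals. The filters need not converge in $L_1$: for every such $\phi$ and noise, some binary Bernoulli signal has no deterministic optimal coupling.**

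***Index Terms*—Entropy functionals, maximum entropy methods, Ornstein's distance, Bernoulli processes, optimal joinings.**

## I. INTRODUCTION

Fix a differentiable, strictly convex function $\phi:\mathbb R\to[0,\infty)$ with

$$\lim_{|u|\to\infty}\frac{\phi(u)}{|u|}=\infty,\qquad |\phi'(u)|\le C(1+\phi(u)).\tag{1}$$

Examples are $|u|^p$, $p>1$, and $\cosh u$. The second condition gives

$$1+\phi(u+t)\le e^{C|t|}(1+\phi(u)).\tag{2}$$

Fix also a *noise*: an i.i.d. real sequence $W=(W_i)_{i\in\mathbb Z}$ such that the law of $W_0$ has no atoms and $E\phi(-W_0)<\infty$. These assumptions hold throughout, except in Example 4. We write $(S,\mu)$ for $\mathbb R^{\mathbb Z}$ with the law of $W$, and $T$ for the shift.

A *signal* is a stationary real process $X$ with $E|X_0|<\infty$, or its law. Weak convergence refers to finite-dimensional distributions, and a *joining* is a jointly stationary coupling. Ornstein's distance [4], [5] is

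$$\bar d(P,Q)=\min E|X_0-Y_0|,$$

the minimum being over joinings of $X\sim P$ and $Y\sim Q$. We define the *transport $\phi$-entropy* by

$$I_\phi(P)=\inf E\,\phi(X_0-W_0),\tag{3}$$

over joinings of $X\sim P$ with the noise. The expectation in (3) is the *cost* of the joining, and a joining of least cost is *optimal*.

Suppose that an unknown signal $P$ takes values in a closed set $\mathcal X\subset\mathbb R$. We observe moments $m_k(P)=E_P\,a_k(X_1,\dots,X_{r_k})$, where each $a_k$ is Lipschitz with compact support. Given tolerances $\varepsilon_n\ge0$, put

$$A_n=\{\mathcal X\text{-valued signals }Q:\ |m_k(Q)-m_k(P)|\le\varepsilon_n,\ k=1,\dots,n\}.$$

A *best estimate* $Q_n$ is a solution of

$$\text{minimize } I_\phi(Q)\ \text{ subject to } Q\in A_n.\tag{4}$$

We ask for which signals, and in what sense, $Q_n$ converges to $P$.

For densities, this question was studied by Borwein and Lewis [2], [3] and by Teboulle and Vajda [1]. They showed that, for strictly convex superlinear integral functionals, convergence of the optimal values forces $L_1$ convergence of the estimates. Teboulle and Vajda also observed that the distance of a Gaussian signal from white noise is a $\phi$-entropy of its spectral density. That observation suggests (3), which needs neither a Gaussian signal nor a spectral density. Their midpoint argument does not apply to it, because $I_\phi$ is affine.

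The answer turns out to be a property from ergodic theory. A signal is *Bernoulli* if it is a stationary coding of an i.i.d. sequence. For signals of finite $\phi$-entropy we prove the following.

- Weak convergence together with convergence of $I_\phi$ forces $\bar d$-convergence exactly when the limit is Bernoulli (Theorem 4).
- For weakly convergent, uniformly bounded signals, convergence of $I_\phi$ is equivalent to convergence of the entropy rates of their quantizations (Theorem 3). It therefore depends neither on $\phi$ nor on the noise.
- Let the noise be unbounded above, and let $\varepsilon_n>0$ or $P$ have full support. Then $Q_n$ is unique and is produced by a filter $x_n\in L_1(S,\mu)$ (Theorem 1). If the moments determine $P$ and $\varepsilon_n\to0$, then $\bar d(Q_n,P)\to0$ if and only if $P$ is Bernoulli (Theorem 4).
- For such noise, there is a binary Bernoulli signal for which no subsequence of $x_n$ converges in $L_1$ (Theorem 5).

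The closest earlier result is Ornstein's theorem that finite-valued Bernoulli processes are exactly the *finitely determined* ones [5], [6]. It has the form of our first statement, with the Shannon entropy rate in place of $I_\phi$, and we use it. The $\bar d$-limits of Markov approximations were described in [7]. Our main new step is to show that a transport cost detects every loss of entropy.

Some links between the two quantities were known. McGoff and Nobel [8] proved that a family of dynamical models has zero Gaussian mean width if and only if it has zero entropy. In finite dimension, the largest correlation with Gaussian or sign noise is known up to universal constants; see [9] and its references. Neither kind of comparison decides convergence. Deterministic optimal joinings were constructed for special classes of processes in [10] and [11], and [11] asks when they exist in general. Theorem 5 shows that a Gaussian i.i.d. source and a Bernoulli target do not suffice.

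Section II contains examples and the facts we quote. Existence is treated in Section III, convergence in Section IV, and the counterexample in Section V.

## II. EXAMPLES OF TRANSPORT $\phi$-ENTROPY

*Example 1:* Let $\phi(u)=u^2$ and let the noise be standard Gaussian. For a centered Gaussian signal with spectral density $f$, normalized so that the noise has $f=1$, the formula of [4] gives

$$I_\phi(P)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(\sqrt{f(s)}-1\big)^2ds.$$

This is the functional noted in [1, Section II].

*Example 2:* A *filter* is a function $x\in L_1(S,\mu)$, with output $X_i=x(T^iW)$. Since the noise is atomless, the outputs of filters are precisely the Bernoulli signals. The joining $(W,X)$ has cost

$$\int_S\phi(x(s)-s_0)\,d\mu(s),$$

an integral functional of the kind studied in [1], centered at $s_0$. The constraints in (4), however, are not convex in $x$. We call a filter *finitary* if $x(s)$ can almost surely be computed from a finite window of $s$, whose length may depend on $s$.

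We write $X^k=(X_1,\dots,X_k)$. The symbols $H$, $I(\cdot\,;\cdot)$, $D(\cdot\|\cdot)$ and $h$ denote Shannon entropy, mutual information, relative entropy and entropy rate. A *quantizer* is a nondecreasing, left-continuous function $q:\mathbb R\to\mathbb R$ with finitely many values. It is *admissible* for $P$ if none of its jump points is an atom of $X_0$. The law of $(q(X_i))_i$ is denoted by $qP$.

We use three published results.

**(F1)** Let $P$ be Bernoulli with a finite alphabet, and let $Q_n$ be stationary with the same alphabet. If $Q_n\to P$ weakly and $h(Q_n)\to h(P)$, then $\bar d(Q_n,P)\to0$ [5], [6, Ch. IV].

This is often stated for ergodic $Q_n$, and the general case follows by ergodic decomposition. Indeed, $P$ is ergodic, so most components of $Q_n$ are weakly close to $P$. Since $h$ is upper semicontinuous and averages over components, most of them also have entropy rate close to $h(P)$.

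**(F2)** A $\bar d$-limit of Bernoulli signals is Bernoulli.

For finite alphabets see [5], [6]. The real-valued case follows by applying this to a refining sequence of admissible quantizers, since a system generated by an increasing sequence of Bernoulli factors is Bernoulli [12].

**(F3)** If $\nu$ is a product probability measure on $\mathbb R^N$, then any law $\nu'$ can be coupled with $\nu$ so that the expected fraction of differing coordinates is at most $\sqrt{D(\nu'\|\nu)/(2N)}$. This is Marton's inequality [13], [14, Ch. 8].

We also *glue* joinings with a common component, by making them conditionally independent given that component. This preserves stationarity.

## III. EXISTENCE OF BEST $\phi$-ENTROPY ESTIMATES

*Lemma 1:* The infimum in (3) is attained, and $I_\phi$ is affine. Its level sets are weakly compact, and $X_0$ is uniformly integrable on each of them. If $Q_n\to P$ weakly and

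$$\limsup_n I_\phi(Q_n)\le I_\phi(P)<\infty,$$

then $I_\phi(Q_n)\to I_\phi(P)$. In that case every sequence of optimal joinings of the $Q_n$ is tight, and its limit points are optimal joinings of $P$.

*Proof:* By (1), $W_0$ is integrable, and $X_0-W_0$ is uniformly integrable over joinings of bounded cost. Hence so is $X_0$, and these joinings form a tight set. Stationarity and the law of the noise pass to weak limits, and the cost is lower semicontinuous. This proves everything except affinity.

Mixing joinings shows that $I_\phi$ is convex. Conversely, take a joining of a mixture of two signals, and glue to it a label, constant in time, that tells which signal was drawn. Conditioning on an invariant event does not change an ergodic law. So $W$ is still the noise given either label, and the reverse inequality follows. □

For $\alpha\in\{0,1\}$ and $\lambda\in\mathbb R^n$, consider the formal sum

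$$\mathcal H=\sum_{i\in\mathbb Z}\Big[\alpha\,\phi(X_i-W_i)+\sum_{k=1}^n\lambda_k\,a_k(X_{i+1},\dots,X_{i+r_k})\Big].$$

Its *mean* is the expectation of one bracket. Changing finitely many symbols of $X$ changes $\mathcal H$ by a well-defined amount. Put $r=\max_{k\le n}r_k$. The next lemma is the usual ground-state argument of statistical mechanics.

*Lemma 2:* Let $(W,X)$ minimize the mean of $\mathcal H$ among joinings of finite cost with $\mathcal X$-valued signals. Then, almost surely, no change of finitely many symbols of $X$ within $\mathcal X$ lowers $\mathcal H$.

*Proof:* Otherwise, by continuity, separability and stationarity, there is a word $v\in\mathcal X^N$ such that writing $v$ on the sites $1,\dots,N$ lowers $\mathcal H$ with positive probability. Place intervals of length $N$ with period $N+r$ and an independent uniform phase. Write $v$ on each interval where this lowers $\mathcal H$. No term of $\mathcal H$ meets two intervals, so the new joining has a smaller mean. Its cost is finite by (2). □

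*Theorem 1:* Let $I_\phi(P)<\infty$ and let the noise be unbounded above. Suppose that $\varepsilon_n>0$, or that $P$ has full support in $\mathcal X^{\mathbb Z}$. Then (4) has a unique solution $Q_n$. It has a unique optimal joining, and this joining is given by a finitary filter $x_n$.

*Proof:* A solution exists by Lemma 1, since $A_n$ is weakly closed and contains $P$.

*Step 1: Multipliers.* Write $m=(m_1,\dots,m_n)$ and

$$V(z)=\inf\{I_\phi(Q):Q\text{ is }\mathcal X\text{-valued},\ m(Q)=z\}.$$

The function $V$ is convex. Let $\Pi$ be the box about $m(P)$ that defines $A_n$. We claim that $\Pi$ meets the relative interior of $\operatorname{dom}V$. This is clear if $\varepsilon_n>0$.

Suppose instead that $P$ has full support and that $m(P)$ is a relative boundary point. Then there are $\lambda$ and $Q$ such that $m(P)$ minimizes $\lambda\cdot z$ on $\operatorname{dom}V$, while $\lambda\cdot m(Q)>\lambda\cdot m(P)$. Take $\alpha=0$, and sum the terms of $\mathcal H$ lying inside a word of length $N$. The means of this sum under $Q$ and $P$ differ by an amount tending to infinity. The terms that cross the ends of the word have a bounded sum. For large $N$ there are therefore words $u,v\in\mathcal X^N$ such that writing $v$ over any word near $u$ lowers $\mathcal H$. As $P$ charges every neighborhood of $u$, this contradicts Lemma 2. The claim is proved.

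Fenchel duality with a polyhedral constraint [15, Theorem 31.1] now gives $\lambda$ such that

$$\inf_\Pi V+\max_{z\in\Pi}\lambda\cdot z=\inf_z\,\big(V(z)+\lambda\cdot z\big).$$

Fix this $\lambda$ and take $\alpha=1$. Every optimal joining of every solution of (4) minimizes the mean of $\mathcal H$. By Lemma 2, its signal is almost surely a *ground state*, meaning that no finite change lowers $\mathcal H$. It remains to show that almost every noise sequence has at most one ground state, and that it can be computed locally.

*Step 2: Decoupling.* Choose $R$ so that $a_1,\dots,a_n$ vanish whenever an argument exceeds $R$. Choose $e\in\mathcal X$ with $e>R$ if possible, and otherwise put $e=\max\mathcal X$. The moment part of $\mathcal H$ is Lipschitz in each symbol, with some constant $B$. By (1), there is $w^*$ such that $\phi'(e-w)<-B$ for $w>w^*$. If $W_i>w^*$ and $X_i<e$, then raising $X_i$ to $e$ lowers $\mathcal H$. So a ground state has $X_i\ge e$ wherever $W_i>w^*$.

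Almost surely, every site lies in a finite interval $J$ at whose first $r$ and last $r$ sites the noise exceeds $w^*$. Consider words on $J$ whose symbols at these end sites are at least $e$. A term meeting both $J$ and its complement takes the same value for all such words, because it either vanishes or sees only the symbol $e$ inside $J$. The restriction of a ground state to $J$ therefore minimizes

$$\sum_{i\in J}\phi(u_i-W_i)+U_J(u)\tag{5}$$

over these words $u$, where $U_J$ is the sum of the moment terms inside $J$.

*Step 3: Uniqueness.* Fix $J$, a site $i\in J$, and all noise values except $W_i$. Let $u,u'$ minimize (5) for $W_i=w$ and $W_i=w'>w$, respectively. Adding the two minimality inequalities gives $g(u_i)\le g(u_i')$, where

$$g(t)=\phi(t-w)-\phi(t-w').$$

This function is strictly increasing, so $u_i\le u_i'$. The sets of optimal $i$th symbols are thus ordered by $w$, and at most countably many of them contain two points. Since the noise is atomless, Fubini's theorem shows that (5) almost surely has at most one minimizer, for all $J$ simultaneously. Together with Step 2, this defines the finitary filter $x_n$ and proves both uniqueness statements. □

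The next theorem concerns arbitrary optimal joinings and allows bounded noise. It is the key to convergence. The random signs in its proof are in the spirit of Furstenberg's observation that positive entropy permits nontrivial joinings with i.i.d. processes [16].

*Theorem 2:* Let $(W,X)$ be an optimal joining of finite cost. For every $t\in\mathbb R$, the indicator $\xi_0$ of $\{X_0>t\}$ is almost surely determined by $W$ and the earlier indicators $\xi_i=\mathbf 1\{X_i>t\}$, $i<0$. Consequently, for every quantizer $q$ and $Y_i=q(X_i)$,

$$H(Y^k\mid W^k)=o(k).\tag{6}$$

*Proof:* Put $p_i=E[\xi_i\mid W,\ \xi_j,\ j<i]$, and suppose that $0<p_0<1$ with positive probability. We construct a cheaper joining.

Given $(W,X)$, draw independent signs $\sigma_i=\pm1$ with means $\xi_i-p_i$. For $i_1<\dots<i_l$,

$$E[\sigma_{i_1}\cdots\sigma_{i_l}\mid W]=E\Big[\prod_{j=1}^l(\xi_{i_j}-p_{i_j})\,\Big|\,W\Big]=0,$$

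as one sees by conditioning on the indicators before $i_l$. Thus the $\sigma_i$ are i.i.d. fair signs, independent of $W$.

Using regular conditional distributions, define

$$F(w,s)=E[\phi'(X_0-s)\mid W_0=w],\qquad G(w,s)=E[\sigma_0\,\phi'(X_0-s)\mid W_0=w].$$

By (1), (2) and dominated convergence, both are finite and continuous in $s$ for almost every $w$. Since $E[\xi_0-p_0\mid W_0]=0$,

$$G(w,w)=E\big[(\xi_0-p_0)\big(\phi'(X_0-w)-\phi'(t-w)\big)\,\big|\,W_0=w\big].$$

The integrand is nonnegative. It is positive on $\{X_0>t,\ p_0<1\}$, an event of probability $E[p_0\mathbf 1\{p_0<1\}]>0$. So $G(W_0,W_0)>0$ with positive probability.

For almost every $w$ with $G(w,w)>0$, there are rationals $\beta$ and $\eta,\delta>0$ such that

$$|F(w,s)-\beta|<\eta,\qquad G(w,s)>\eta,\qquad\text{for }|s-w|\le\delta.\tag{7}$$

There are countably many such triples. One of them therefore serves all $w$ in a Borel set $\Gamma$ with $\Pr(W_0\in\Gamma)>0$, and we may assume $\operatorname{diam}\Gamma\le\delta$.

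Let $W^*$ be a copy of the noise independent of everything so far. Define

$$W_i'=\begin{cases}\max(W_i,W_i^*),& W_i,W_i^*\in\Gamma,\ \sigma_i=1,\\ \min(W_i,W_i^*),& W_i,W_i^*\in\Gamma,\ \sigma_i=-1,\\ W_i,&\text{otherwise.}\end{cases}$$

The triples $(W_i,W_i^*,\sigma_i)$ are i.i.d. On $\Gamma\times\Gamma$, the rule makes a fair choice between two exchangeable variables. Hence $W'$ has exactly the law $\mu$, and $(W',X)$ is a joining. Its cost is finite by (2).

Let $w<v$ be points of $\Gamma$. Given $(W_0,W_0^*)=(w,v)$ and $(W_0,W_0^*)=(v,w)$, the expected changes of cost are, respectively,

$$-\frac12\int_w^v\big[F(w,s)+G(w,s)\big]ds\qquad\text{and}\qquad\frac12\int_w^v\big[F(v,s)-G(v,s)\big]ds.$$

By (7), their sum is strictly negative. The pair $(W_0,W_0^*)$ has a symmetric law. Because the noise is atomless, the pairs $w<v$ in $\Gamma$ have positive probability. The cost has thus decreased, a contradiction. Hence $p_0\in\{0,1\}$ and $\xi_0=p_0$ almost surely.

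Finally, the chain rule gives, for every $l$,

$$H(\xi^k\mid W^k)\le 2l\log2+k\,H(\xi_0\mid \xi_{-l},\dots,\xi_{-1},W_{-l},\dots,W_l).$$

The last entropy tends to zero as $l\to\infty$, by martingale convergence. Summing over the jump points $t$ of $q$ gives (6). □

## IV. CONVERGENCE OF THE ESTIMATES

We first consider an arbitrary sequence of signals $Q_n$. The following condition plays the role of Assumption 1 of [1].

*Assumption 1:* $Q_n\to P$ weakly, and $I_\phi(Q_n)\to I_\phi(P)<\infty$.

*Theorem 3:* Assumption 1 implies

$$h(qQ_n)\to h(qP)\quad\text{for every quantizer $q$ admissible for }P.\tag{8}$$

If all the signals take values in one bounded interval, then weak convergence and (8) imply Assumption 1. On a fixed finite alphabet, Assumption 1 is equivalent to weak convergence together with $h(Q_n)\to h(P)$.

*Proof:* Let Assumption 1 hold. Since $qQ_n\to qP$ weakly, $\limsup h(qQ_n)\le h(qP)$. For the lower bound, take a subsequence realizing $\liminf h(qQ_n)$. By Lemma 1 we may assume that along it optimal joinings $\pi_n$ of $Q_n$ converge to an optimal joining $\pi$ of $P$.

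Put $Y_i=q(X_i)$. Disjoint blocks of the noise are independent, so under $\pi_n$,

$$H(Y^{lk})\ge I(W^{lk};Y^{lk})\ge l\,I(W^k;Y^k).$$

Thus $k\,h(qQ_n)\ge I_{\pi_n}(W^k;Y^k)$. The laws of $(W^k,Y^k)$ converge weakly, and mutual information is lower semicontinuous. Therefore

$$\liminf_n h(qQ_n)\ge\frac1k\big[H_\pi(Y^k)-H_\pi(Y^k\mid W^k)\big].$$

By (6), the right-hand side tends to $h(qP)$. This proves (8).

For the converse, let all values lie in $[-R,R]$ and put

$$\Lambda(w)=\max_{|u|\le R}\,(1+\phi(u-w)).$$

By (2), $E\Lambda(W_0)<\infty$. If $q$ maps $[-R,R]$ into itself and moves no point of it by more than $\delta$, then (1) and gluing give

$$|I_\phi(qQ)-I_\phi(Q)|\le C\delta\,E\Lambda(W_0).$$

There are admissible quantizers of this kind for every $\delta>0$. It is therefore enough to treat a fixed finite alphabet, with $Q_n\to P$ weakly and $h(Q_n)\to h(P)$.

Fix $k$ and an optimal joining of $P$, and let $\mu^k$ be the law of $W^k$. For a word $y$ of length $k$, let $\kappa_y$ be the law of $W^k$ given $X^k=y$, with $\kappa_y=\mu^k$ if $P(y)=0$. All the divergences $D(\kappa_y\|\mu^k)$ are finite.

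Draw $X^{lk}$ from $Q_n$ and pass its $l$ blocks independently through the channel $\kappa$. Call the output $U^{lk}$. Then

$$D(U^{lk}\|\mu^{lk})=l\sum_yQ_n(y)D(\kappa_y\|\mu^k)-I(U^{lk};X^{lk}),$$

$$I(U^{lk};X^{lk})\ge lk\,h(Q_n)-l\,H(X^k\mid U^k).$$

Consequently $D(U^{lk}\|\mu^{lk})\le lk\,\delta_{n,k}$, where

$$\delta_{n,k}=\frac1k\Big[\sum_yQ_n(y)D(\kappa_y\|\mu^k)+H(X^k\mid U^k)\Big]-h(Q_n).$$

The bracket is continuous in the law of the input block. For input law $P$ it equals $I(W^k;X^k)+H(X^k\mid W^k)=H_P(X^k)$. Hence

$$\lim_k\lim_n\delta_{n,k}=0.$$

The average of $E\phi(X_i-U_i)$ over a block is a number $c_{n,k}$, which tends to $I_\phi(P)$ as $n\to\infty$. Use (F3) to couple $U^{lk}$ with $W^{lk}$. For every $B>0$, the resulting coupling of $W^{lk}$ and $X^{lk}$ has average cost at most

$$c_{n,k}+B\sqrt{\delta_{n,k}/2}+E\big[\Lambda(W_0)\mathbf 1\{\Lambda(W_0)>B\}\big].\tag{9}$$

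Extend it to a coupling of the full sequences, and shift by a uniform amount in $\{1,\dots,lk\}$. Any weak limit point as $l\to\infty$ is a joining, so (9) bounds $I_\phi(Q_n)$. Letting $n$, $k$ and $B$ tend to infinity, in this order, gives $\limsup I_\phi(Q_n)\le I_\phi(P)$. Lemma 1 completes the proof. □

We say that the moments *determine* $P$ if $P$ is the only $\mathcal X$-valued signal $Q$ with $m_k(Q)=m_k(P)$ for all $k$. This holds, for instance, if the $a_k$ include a dense subset of every $C_0(\mathbb R^r)$.

*Theorem 4:* Let $P$ be an $\mathcal X$-valued signal with $I_\phi(P)<\infty$. The following are equivalent.

a) $P$ is Bernoulli.

b) Every sequence of $\mathcal X$-valued signals satisfying Assumption 1 converges to $P$ in $\bar d$.

Suppose further that the hypotheses of Theorem 1 hold for every $n$, that $\varepsilon_n\to0$, and that the moments determine $P$. Then the best estimates satisfy Assumption 1, and a) is also equivalent to:

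c) The best estimates converge to $P$ in $\bar d$.

*Proof:* Assume a), and let $Q_n$ satisfy Assumption 1. Given $\delta>0$, uniform integrability (Lemma 1) provides an admissible $q$ such that $E|X_0-q(X_0)|\le\delta$ under $P$ and under $Q_n$ for all large $n$. The signal $qP$ is Bernoulli. Theorem 3 and (F1) give $\bar d(qQ_n,qP)\to0$. Hence $\limsup\bar d(Q_n,P)\le2\delta$, which proves b).

Assume b). Mark each integer independently with probability $1/n$. The marks cut $\mathbb Z$ into finite intervals. Fill these with independent samples of an optimal joining of $P$. The first component is still the noise, and the cost is unchanged. The second component is Bernoulli, being a coding of the marks and of i.i.d. random seeds. Its law tends weakly to $P$. By Lemma 1, Assumption 1 holds. So $P$ is a $\bar d$-limit of Bernoulli signals, and (F2) gives a).

Now let $Q_n$ be the best estimates. Since $P\in A_n$, we have $I_\phi(Q_n)\le I_\phi(P)$, and the sequence is relatively weakly compact. Each limit point has the moments of $P$, and hence equals $P$. Lemma 1 gives Assumption 1, so b) implies c). By Theorem 1 every $Q_n$ is Bernoulli, so c) implies a) by (F2). □

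*Example 3:* Take $\phi$ and the noise as in Example 1, with moments and tolerances as in Theorem 4. A centered Gaussian signal is Bernoulli exactly when its spectral measure has a density. Its best estimates therefore converge in $\bar d$ exactly in that case. Mixing does not suffice in general: the estimates fail to converge for Ornstein's $K$-processes that are not Bernoulli [5].

*Example 4:* Theorems 3 and 4 fail for every noise with an atom. Let $\Pr(W_0=t)=\alpha>0$ and $\Pr(W_0>t)=p$. Let $Z$ be a stationary sequence of signs with $EZ_0=0$, independent of $W$. Put $X_i=\operatorname{sgn}(W_i-t)$ if $W_i\ne t$, and $X_i=Z_i$ otherwise. The pair $(W_0,X_0)$ is monotonically coupled, so this joining is optimal and its cost does not depend on $Z$.

Write $H_2$ for the binary entropy function. For i.i.d. $Z$, the signal is i.i.d. with entropy $H_2(p+\alpha/2)$. Now let $Z$ be a randomly shifted periodic de Bruijn sequence of order $n$. The resulting signals converge weakly to the i.i.d. one, so Assumption 1 holds. Their entropy rates equal $\frac12H_2(p)+\frac12H_2(p+\alpha)$, which is strictly smaller. The entropy rate is $\bar d$-continuous on a finite alphabet [6], so they do not converge in $\bar d$.

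## V. FAILURE OF NORM CONVERGENCE

In view of [1] and Example 2, one might expect the filters $x_n$ to converge in $L_1(S,\mu)$ whenever $P$ is Bernoulli. We show that this is false. Throughout this section the noise is unbounded above, $\mathcal X=\{-1,1\}$, and $\|\cdot\|$ is the norm of $L_2(S,\mu)$.

*Theorem 5:* There is a $\{-1,1\}$-valued Bernoulli signal $P$ such that every optimal joining of $P$ satisfies

$$E\,(X_0-f(W))^2\ge\tfrac12\qquad\text{for all }f\in L_2(S,\mu).$$

Thus no optimal joining of $P$ is given by a filter. For moments and tolerances as in Theorem 4, the best estimates converge to $P$ in $\bar d$, but no subsequence of their filters converges in $L_1$.

We need some notation. Let $\mathcal U$ be the set of binary signals $Q$ whose optimal joining is unique and is given by a filter $x_Q$. By Theorems 1 and 4, $\mathcal U$ is $\bar d$-dense in the binary Bernoulli signals.

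Writing $Q^k$ for the law of $X^k$, put

$$\rho(P,Q)=\sum_k2^{-k}\|P^k-Q^k\|_{\rm TV}+|I_\phi(P)-I_\phi(Q)|.$$

Convergence in $\rho$ is Assumption 1. Gluing and the integrability of $\Lambda(W_0)$ give $\rho\le\omega(\bar d)$ for a nondecreasing $\omega$ with $\omega(0+)=0$.

A *list* is a sequence $\mathcal L=(P_1,\dots,P_K)$ in $\mathcal U$, with repetitions allowed, whose length is a power of $2$. Let $\bar P=K^{-1}\sum_kP_k$ be its mixture, let $\operatorname{diam}\mathcal L$ be its $\bar d$-diameter, and put

$$\operatorname{var}\mathcal L=\min_f\frac1K\sum_k\|x_{P_k}-f\|^2=\frac1{2K^2}\sum_{k,k'}\|x_{P_k}-x_{P_{k'}}\|^2.$$

We shall use the following observation twice.

**(★)** Let $X$ be joined with $W$ and with a finite-valued label that is constant in time. Suppose that the label determines a uniformly distributed index $k$, that $X$ has law $P_k$ given the label, and that the cost is at most $I_\phi(\bar P)$. Then the label is independent of $W$, and $X_0=x_{P_k}(W)$.

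Indeed, independence follows from ergodicity of the noise. Each conditional cost is then at least $I_\phi(P_k)$. By affinity, each conditional joining must be optimal.

The next lemma shrinks a list while keeping its filters apart. Its Fourier argument on the cosets of a code comes from Khot and Naor [17].

*Lemma 3:* For every list $\mathcal L$ and every $\eta>0$ there is a list $\mathcal L'$ such that

$$\operatorname{diam}\mathcal L'\le\eta,\qquad\operatorname{var}\mathcal L'\ge\operatorname{var}\mathcal L-\eta,$$

and each member $R$ of $\mathcal L'$ satisfies

$$\bar d(R,P_1)\le\operatorname{diam}\mathcal L+\eta,\qquad\rho(R,\bar P)\le\eta.\tag{10}$$

*Proof:* Choose a negative power $\theta$ of $2$ with $8\theta\le\eta$, and then an integer $\ell\ge1$ with $e^{-2\ell\theta}\le\eta/2$. We shall choose a large power $M$ of $2$, and last a large integer $L$.

*Step 1: Switching signals.* Let $\mathbb F$ be the field with $M$ elements, listed in a fixed order, and let $j:\mathbb F\to\{1,\dots,K\}$ have fibers of equal size. Let $\mathcal Y$ be the additive group of functions $\mathbb F\to\mathbb F$, and let $\mathcal C$ be the subgroup of polynomials of degree less than $\ell$. Then $|\mathcal C|=M^\ell$, and any $\ell$ values of a uniform element of $\mathcal C$ are independent and uniform.

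For $y\in\mathcal Y$ we define a signal $R_y$ as follows.

- Tile $\mathbb Z$ in a stationary way by frames of length $ML$. Between consecutive frames leave zero or one spare site, according to independent fair coins.
- Split each frame into $M$ segments of length $L$, indexed by $t\in\mathbb F$. A spare site is a segment by itself.
- In each frame draw an independent uniform $c\in\mathcal C$, and put $Z_i=j(y(t)+c(t))$ on segment $t$. On a spare site, draw $Z_i$ uniformly.
- Fill each segment on which $Z=k$ with an independent sample of $P_k$.

The segments and $Z$ are functions of an irreducible aperiodic finite Markov chain, which is Bernoulli [5]. Hence $R_y$ is Bernoulli. It depends only on the coset $y+\mathcal C$. Choose $\tilde R_y\in\mathcal U$, also depending only on the coset, with $\bar d(\tilde R_y,R_y)\le1/L$. Let $\Phi(y)$ be its filter.

*Step 2: Distances.* The variable $Z_0$ is uniform. Filling the segments with samples of optimal joinings shows that $I_\phi(R_y)\le I_\phi(\bar P)$. As $L\to\infty$, $R_y\to\bar P$ weakly. Lemma 1 gives $\rho(\tilde R_y,\bar P)\to0$.

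Let $R^\circ$ be obtained by using $P_1$ on every segment. In the same way, $\rho(R^\circ,P_1)\to0$, so $\bar d(R^\circ,P_1)\to0$ by Theorem 4. Coupling segment by segment gives $\bar d(R_y,R^\circ)\le\operatorname{diam}\mathcal L$. Thus every $\tilde R_y$ satisfies (10) for large $L$. Using the same frames and the same elements $c$ also gives

$$\bar d(\tilde R_y,\tilde R_{y'})\le\frac2M\,\#\{t:y(t)\ne y'(t)\}+\frac2L.\tag{11}$$

*Step 3: The variance of $\Phi$.* Call $(y,y')$ *balanced* if the following holds for all $c,c'\in\mathcal C$. Whenever contiguous subwords of $j(y+c)$ and $j(y'+c')$ of equal length $b$ are aligned, each pair $(k,k')$ occurs $b/K^2$ times, up to an error of at most $M^{2/3}$. By Hoeffding's inequality, the proportion of unbalanced pairs is at most

$$2K^2M^{2\ell+3}\exp(-2M^{1/3}),$$

which tends to zero as $M\to\infty$.

Let $(y,y')$ be balanced, and consider any joining of their switching processes $Z,Z'$. Read both at the multiples of $L$. They become concatenations of words $j(y+c)$ and $j(y'+c')$, respectively, with at most one extra letter between words. A stretch of $N$ readings splits into $O(N/M+1)$ aligned pairs of subwords and extra letters. Taking expectations and letting $N\to\infty$, we obtain

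$$\Pr(Z_0=k,\ Z_0'=k')=K^{-2}+O(M^{-1/3}),\tag{12}$$

uniformly in $L$.

Apply $\Phi(y)$ and $\Phi(y')$ to the same noise, with outputs $X$ and $X'$. Glue to $X$ a $\bar d$-optimally coupled copy of $R_y$, together with its switching process $Z$. Do the same for $X'$. Consider any weak limit point of $(W,X,Z,X',Z')$ as $L\to\infty$.

In the limit, $Z$ and $Z'$ are constant in time. Given $Z_0=k$, the signal $X$ has law $P_k$. Since $P_k$ is ergodic, this remains true given $(Z_0,Z_0')$. The cost of $(W,X)$ is at most $I_\phi(\bar P)$ by Step 2. The same statements hold for $X'$. By (★) and (12),

$$\liminf_{L\to\infty}\|\Phi(y)-\Phi(y')\|^2\ge2\operatorname{var}\mathcal L-O(M^{-1/3}).$$

Average over all pairs $(y,y')$. Choosing first $M$ and then $L$ large, we get

$$\operatorname{Var}_y\Phi(y)\ge\operatorname{var}\mathcal L-\eta/2.\tag{13}$$

*Step 4: Localization.* Let $g\in\mathcal Y$ be the sum of $\theta M$ independent vectors, each having a uniform value at one uniform coordinate and zeros elsewhere. Expand $\Phi$ in the characters $\chi$ of $\mathcal Y$. Only characters trivial on $\mathcal C$ occur.

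A nontrivial character depending on at most $\ell$ coordinates has mean zero on $\mathcal C$. So each nontrivial $\chi$ that occurs depends on $b>\ell$ coordinates, and

$$0\le E\chi(g)=(1-b/M)^{\theta M}\le e^{-\ell\theta}.$$

Parseval's identity, (13) and $\|\Phi(y)\|=1$ now give

$$E_y\operatorname{Var}_g\Phi(y+g)=\sum_{\chi\ne1}\big(1-(E\chi(g))^2\big)\|\hat\Phi(\chi)\|^2\ge\operatorname{var}\mathcal L-\eta.$$

Choose $y$ for which the inner variance is at least this large. Let $\mathcal L'$ consist of the signals $\tilde R_{y+g}$, over the $M^{2\theta M}$ equally likely outcomes that define $g$. By (11), its diameter is at most $4\theta+2/L$, which is at most $\eta$ for large $L$. □

*Proof of Theorem 5:* Let $f_1,f_2,\dots$ be bounded continuous functions that are dense in $L_2(S,\mu)$. Put

$$\psi_k(Q)=\inf E\,(X_0-f_k(W))^2,$$

the infimum being over optimal joinings of $Q$. By Lemma 1, $\psi_k$ is lower semicontinuous in $\rho$. For any list, attaching the mixture index to an optimal joining of $\bar P$ and applying (★) gives $\psi_k(\bar P)\ge\operatorname{var}\mathcal L$.

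Let $\mathcal L_0$ consist of the two constant signals, so that $\operatorname{var}\mathcal L_0=1$. Put $\eta_0=1/4$. Suppose that $\mathcal L_{k-1}$ has been constructed, with mixture $\bar P_{k-1}$ and variance at least $3/4$. Choose $0<\eta_k\le\eta_{k-1}/2$ so small that

$$\psi_k(Q)>\tfrac12\quad\text{whenever}\quad\rho(Q,\bar P_{k-1})\le\eta_k+\omega(3\eta_k).\tag{14}$$

Apply Lemma 3 with $\eta=\eta_k$ to obtain $\mathcal L_k$. The variances stay at least $3/4$, because $\sum_{k\ge1}\eta_k\le1/4$.

Let $P^{(k)}$ be the first member of $\mathcal L_k$. By (10),

$$\bar d(P^{(k+1)},P^{(k)})\le\eta_k+\eta_{k+1},\qquad k\ge1.$$

The metric $\bar d$ is complete [6], so there is a limit $P$ with $\bar d(P,P^{(k)})\le3\eta_k$. It is Bernoulli by (F2). By (10) and (14), $\psi_k(P)>1/2$ for every $k$. Density of the $f_k$ proves the stated inequality.

The best estimates converge to $P$ in $\bar d$ by Theorem 4. If a subsequence of their filters converged in $L_1$ to some $x$, the corresponding joinings would converge weakly to the joining given by $x$. By Lemma 1 this joining would be optimal for $P$, which we have excluded. □

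## REFERENCES

[1] M. Teboulle and I. Vajda, "Convergence of best $\phi$-entropy estimates," *IEEE Trans. Inform. Theory*, vol. 39, pp. 297–301, 1993.

[2] J. M. Borwein and A. S. Lewis, "Convergence of best entropy estimates," *SIAM J. Optim.*, vol. 1, pp. 191–205, 1991.

[3] ——, "Strong rotundity and optimization," *SIAM J. Optim.*, vol. 4, pp. 146–158, 1994.

[4] R. M. Gray, D. L. Neuhoff, and P. C. Shields, "A generalization of Ornstein's $\bar d$ distance with applications to information theory," *Ann. Probab.*, vol. 3, pp. 315–328, 1975.

[5] D. S. Ornstein, *Ergodic Theory, Randomness, and Dynamical Systems.* New Haven, CT: Yale Univ. Press, 1974.

[6] P. C. Shields, *The Ergodic Theory of Discrete Sample Paths.* Providence, RI: Amer. Math. Soc., 1996.

[7] D. J. Rudolph and G. Schwarz, "The limits in $\bar d$ of multi-step Markov chains," *Israel J. Math.*, vol. 28, pp. 103–109, 1977.

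[8] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," *Ann. Statist.*, vol. 48, 2020; arXiv:1611.06173.

[9] J. Liu and I. Zadik, "A Bayesian proof of the Bernoulli theorem," arXiv:2608.11031, 2026.

[10] L. Rüschendorf and T. Sei, "On optimal stationary couplings between stationary processes," *Electron. J. Probab.*, vol. 17, 2012; arXiv:1108.4086.

[11] A. V. Kolesnikov and D. A. Zaev, "Optimal transportation of processes with infinite Kantorovich distance: Independence and symmetry," *Kyoto J. Math.*, vol. 57, 2017; arXiv:1303.7255.

[12] D. S. Ornstein, "Two Bernoulli shifts with infinite entropy are isomorphic," *Adv. Math.*, vol. 5, pp. 339–348, 1970.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inform. Theory*, vol. IT-32, pp. 445–446, 1986.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities.* Oxford: Oxford Univ. Press, 2013.

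[15] R. T. Rockafellar, *Convex Analysis.* Princeton, NJ: Princeton Univ. Press, 1970.

[16] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Math. Systems Theory*, vol. 1, pp. 1–49, 1967.

[17] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, vol. 334, pp. 821–852, 2006.
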